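# Learning Maximum-Effect Subgroups without Knowing the Partition: Homogeneous Effects Are as Hard as Arbitrary Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Li, van Leeuwen and Salehkaleybar (2025) observe that a subgroup with maximum treatment effect is homogeneous, and they propose to find it by learning the partition that generates the outcomes. Homogeneity suggests a shortcut. If the $k$ cells of the partition are known, a homogeneous effect can be estimated from $O(\sqrt k)$ confounded observations, whereas learning the outcomes takes order $k$.

We show that this shortcut disappears when the cells are unknown, even with a single feature. For $n$ observations and an unknown feature distribution, the minimax regret of subgroup discovery has order
$$\min\Big\{1,\ \frac1{\sqrt n}+\frac{k}{n\log(2+k/\sqrt n)}\Big\}.$$
The lower bound holds when the learner only has to choose between two given homogeneous subgroups. It uses randomly nested cells that mimic a different constant effect at every level of nesting. The upper bound allows arbitrary effects and is attained by matching with signed weights. At a fixed small accuracy, the sample complexity is therefore $\Theta(k/\log k)$: one can save a logarithmic factor over supervised learning, and no more.

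## 1 Introduction

Causal subgroup discovery asks for a simple rule that describes the individuals who gain most from a treatment. Yang et al. (2025) study this task in a *partition-based model*, where the outcome depends on the features only through one of $k$ cells. They prove that a maximizer has a homogeneous effect and that some cell is a maximizer. They conclude that it suffices to recover the partition by supervised learning.

In this paper we ask how much data one can save by not recovering the partition. Learning the outcome model to $L^2$ error $\delta$ requires order $k/\delta^2$ observations, since there are $2k$ means to estimate. The effect, however, can be much simpler than the outcome: a large subgroup may have one effect and many baseline risks. Causal splitting criteria are designed for this situation (Athey and Imbens 2016).

Two known results suggest large savings. If the propensity score is known, the complexity of the baseline is irrelevant (Kitagawa and Tetenov 2018). If instead the cells are known, a homogeneous effect can be estimated from the few cells that contain both a treated and an untreated observation, so $O(\sqrt k)$ observations suffice (Zeng et al. 2024).

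In the model of Yang et al., neither the propensity score nor the cells are known. We determine the minimax rate in this case for one numeric feature. It is
$$\rho(n,k):=\min\Big\{1,\ \frac1{\sqrt n}+\frac{k}{n\log(2+k/\sqrt n)}\Big\},$$
both for subgroup regret and for the error in estimating the average effect. The table compares estimation errors, with all entries capped at one.

| | Arbitrary effects | Constant effect |
|---|---|---|
| Cells known (earlier work) | $\Theta\big(n^{-1/2}+k/(n\log n)\big)$ | $O\big(n^{-1/2}+\sqrt k/n\big)$ |
| Cells unknown (this paper) | $\Theta(\rho(n,k))$ | $\Theta(\rho(n,k))$ |

Thus homogeneity does not improve the rate when the cells are unknown. For a constant effect, the parametric rate is attainable exactly when $k=O(\sqrt n)$, although known cells allow $k=O(n)$.

## 2 Related Work

Earlier results fall into three groups.

The first group treats the cells as observed categories. The closest work is Zeng et al. (2024), who prove the constant-effect upper bound and the arbitrary-effect lower bound in the first row of the table. Tan and Syrgkanis (2026) match that lower bound. These results cannot give ours, because a construction that discloses the cells is solved with $O(\sqrt k)$ observations once the effect is constant.

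The second group allows general outcome classes. Gu et al. (2026) obtain a rate involving the squared stochastic error of outcome regression, without estimating the propensity score consistently. Their lower bound chooses a hard outcome class, so it does not determine the rate for partitions. For the related problem of estimating a constant variance, close pairs of observations give fast rates under smoothness (Shen et al. 2020; Dobriban et al. 2026). In linear models, an unknown feature distribution is known to make variance estimation harder (Verzelen and Gassiat 2018).

The third group supplies our tools. The $k/\log k$ threshold is familiar from support size estimation (Valiant and Valiant 2011; Wu and Yang 2019). Blais, Ferreira Pinto and Harms (2021) transfer that lower bound to testing unions of intervals. Our Lemma 1 adapts the Chebyshev moment matching of Wu and Yang. The reduction to ranks by Ramsey's theorem follows Diakonikolas, Kane and Nikishkin (2015). Our estimator combines matching (Abadie and Imbens 2006) with extrapolation in the spirit of Good and Toulmin (1956). Signed neighbor weights also appear in Berrett, Samworth and Yuan (2019).

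The main new ingredient is the nested construction and its fixed-point identity (Lemma 2). It allows moment matching while keeping the effect exactly constant.

## 3 Theory

We first state the main theorem and reduce its lower bound to a testing problem. We then construct the nested model and show that this testing problem is hard.

### 3.1 Preliminaries

**Models.** We observe $n$ independent copies of $(X,T,Y)\in\mathbb R\times\{0,1\}^2$, with no hidden confounder. Write
$$e(x)=P(T=1\mid X=x),\qquad \mu_t(x)=P(Y=1\mid T=t,X=x),\qquad \tau=\mu_1-\mu_0 .$$
Fix $\eta\in(0,3/8]$ and $\alpha\in(0,1/3]$. Implied constants may depend on these two numbers only.

**Definition 1 (Partition-based model).** The class $\mathcal P_k$ consists of the distributions for which $\eta\le e\le1-\eta$ and $\mathbb R$ can be partitioned into at most $k$ intervals, called cells, on each of which $\mu_0$ and $\mu_1$ are constant. The distribution of $X$ is unrestricted.

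Each member is a structural model in the sense of Yang et al.: take $T=\mathbf 1\{N_T\le e(X)\}$ and $Y=\mathbf 1\{N_Y\le\mu_T(X)\}$ with independent uniform noises.

**Subgroups.** A threshold rule on one feature is an interval $Q$. Its effect is $A(Q)=E[\tau(X)\mid X\in Q]$. We set $A(Q)=-1$ if $Q$ has probability zero.

**Definition 2 (Regret).** The regret of an interval $\hat Q$ is
$$\operatorname{Reg}(\hat Q)=\Big(\sup_{Q:\,P(X\in Q)\ge\alpha}A(Q)-A(\hat Q)\Big)_+ .$$

**Theorem 1.** *For all $n\ge1$ and $k\ge3$,*
$$\inf_{\hat Q}\sup_{P\in\mathcal P_k}E\operatorname{Reg}(\hat Q)\asymp\rho(n,k).$$
*The lower bound holds even if $\tau$ is constant on each of three known intervals of probability $1/3$, and its value is known on two of them.*

*The minimax expected absolute error for $E\tau(X)$ also has order $\rho(n,k)$, both over $\mathcal P_k$ and over its members with constant $\tau$.*

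Solving for $n$, a sufficiently small regret $\delta$ takes
$$\Theta\Big(\frac1{\delta^2}+\frac{k}{\delta\log(2+k\delta)}\Big)$$
observations. In the hard instances, the benchmark in Definition 2 equals the maximum effect over all subgroups. The lower bound places no restriction on the size of $\hat Q$.

### 3.2 Testing a homogeneous effect

Call $P_0,P_1\in\mathcal P_k$ a *$\delta$-pair* if $\tau\equiv0$ under $P_0$ and $\tau\equiv\delta$ under $P_1$. A possibly randomized test *fails* on the pair if its two error probabilities sum to at least $1/2$. A test is *rank-based* if it uses only the sequence of pairs $(T,Y)$ sorted by $X$.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all $n,k\ge1$.*

*(a) For some $\delta\in[c\rho(n,k),1/40]$, every rank-based test fails on a $\delta$-pair with $X$ uniform on $[0,1]$.*

*(b) For the same $\delta$, every test fails on a $\delta$-pair with $X$ taking positive integer values.*

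*(c) For some $\delta\in[c\min\{1,k/(n\log 2n)\},1/40]$, every test fails on a $\delta$-pair with $X\in\{1,\dots,D\}$, where $D=\exp(O(\log^2 2n))$. If $k\le n^{1-\gamma}$ with $\gamma\in(0,1)$, one can take $D=(2n)^{O(1/\gamma)}$.*

Part (b) gives the sharp rate in every regime. Part (c) shows that a feature with $O(\log^2 n)$ bits already forces the $k/\log k$ threshold. In all three parts, the propensity score will also be constant on the cells.

*Proof of the lower bounds in Theorem 1.* Thresholding an estimator at $\delta/2$ gives a test. By (b), its expected error is at least $\delta/8$ for some model with constant effect.

For regret, take $\delta$ from (b) with $k-2$ cells, and note that $\rho(n,k-2)\ge\rho(n,k)/3$. Given a member $P$ of a $\delta$-pair, form the equal mixture of three components:

- $P$ itself, on $\{X\ge1\}$;
- a fixed cell at $X=0$ with $e=1/2$ and effect $-1$;
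- a fixed cell at $X=-1$ with $e=1/2$ and effect $\delta/2$.

A sample from $P$ lets us simulate a sample of the same size from the mixture. Run the learner on it, and declare $\tau\equiv0$ exactly when $-1\in\hat Q$.

Under $P_0$, the best effect is $\delta/2$, and an error implies $A(\hat Q)\le0$. Under $P_1$, the best effect is $\delta$. An interval containing $-1$ either contains no positive integer and has effect at most $\delta/2$, or contains $0$ and has negative effect. Every error therefore costs at least $\delta/2$, and (b) gives expected regret at least $\delta/8$. ∎

### 3.3 The nested model

**Labels.** Call $(t,y)\in\Sigma=\{0,1\}^2$ a label, and put $\tilde t=2t-1$ and $\tilde y=2y-1$. Fix $0<\varepsilon\le1/40$, and set $s_0=1$ and $s_1=1/(1-\varepsilon)$. For a hypothesis $h\in\{0,1\}$ and a sign $\sigma=\pm1$, define
$$u=\frac14\Big(1+\frac{\tilde t\tilde y}{16}\Big),\qquad v=\frac{\tilde t+\tilde y}{16},\qquad p_{h,\sigma}=u+\frac{\sigma v}{s_h}.$$
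Each $p_{h,\sigma}$ is a distribution on $\Sigma$ with all entries at least $1/8$.

Put $a=1/(4s_h)$. Under $p_{h,\sigma}$, both $\tilde t$ and $\tilde y$ have mean $\sigma a$, and $E\tilde t\tilde y=1/16$. The propensity score thus lies in $[3/8,5/8]$, and the effect is
$$\frac{\operatorname{Cov}(\tilde t,\tilde y)}{\operatorname{Var}(\tilde t)}=\frac{1/16-a^2}{1-a^2}.$$
This does not depend on $\sigma$. It is $0$ for $h=0$ and a number $\delta\in[\varepsilon/16,\varepsilon]$ for $h=1$.

The construction is motivated as follows. One obtains $p_{1,\sigma}$ from $p_{0,\sigma}$ by redrawing the sign with probability $\varepsilon$. Tiny inserted cells with fresh signs have the same consequence, as long as none receives two observations. Moment matching can conceal the inserted cells that receive more. But these cells must themselves mimic the other hypothesis, so we repeat the insertion inside them.

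We use real unital Banach algebras and identify scalars with multiples of the unit.

**Lemma 1.** *For every integer $m\ge1$, there is a finitely supported signed measure $\nu$ on $(0,\infty)$ with*
$$\int d|\nu|\le6000m,\qquad \int we^{60w}\,d|\nu|(w)\le4,$$
*such that every element $V$ of a unital Banach algebra with $\|V\|\le60$ satisfies*
$$\Big\|\int(e^{wV}-1)\,d\nu(w)-V\Big\|\le240\cdot2^{-m}.$$

The proof is in Appendix I. Write $\nu=\nu_0-\nu_1$ for its decomposition into positive and negative parts. For $j\ge1$, set
$$\varepsilon_{0,j}=\varepsilon\mathbf 1\{j=1\},\qquad \varepsilon_{1,j}=\varepsilon^j,\qquad\text{so that}\qquad\sum_j\varepsilon_{h,j}=\varepsilon s_h .$$

**Definition 3 (Nested blocks).** Under hypothesis $h$, a *block* with sign $\sigma$ and duration $w$ has weight $s_hw$ and label distribution $p_{h,\sigma}$. Its children form a Poisson process. Children with sign $\sigma'$, duration $w'$ and *step* $j$ have intensity $\frac12w\,\varepsilon_{h,j}\,\nu_h(dw')$. Each child reproduces independently by the same rule.

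One unit of duration produces children of expected total duration at most $4\varepsilon s_h$. One unit of weight produces at most $6000m\varepsilon$ children in expectation. For a root of duration $w$, summing over generations gives
$$E[\text{total weight}]\le\frac{s_hw}{1-4\varepsilon s_h}\le2w,\qquad E[\text{number of descendants}]\le12000\,m\varepsilon w. \tag{1}$$
In particular, the family of blocks is almost surely finite.

The distribution of the observations will solve a fixed-point equation. The next lemma shows that the two hypotheses give almost the same solution.

**Lemma 2.** *Let $u,v$ belong to a unital Banach algebra, with $\|u-1\|\le41$ and $\|v\|\le10$. Let $S$ be a linear operator on it with $\|S\|\le1$ and $S(u-1)=u-1$. Define*
$$F_h(G)=\frac12\sum_{\sigma=\pm1}\int\big(e^{w(G+\sigma v)}-1\big)\,d\nu_h(w),\qquad \Phi_h(G)=s_h(u-1)+\sum_{j\ge1}\varepsilon_{h,j}S^jF_h(G).$$
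*Then $\Phi_h$ is a contraction of the ball $\|G\|\le50$, and the fixed points $G_h$ satisfy*
$$\|G_0-G_1\|\le270\,\varepsilon\,2^{-m}.$$

*Proof.* If $\|V\|,\|V'\|\le60$, then $\|e^{wV}-e^{wV'}\|\le we^{60w}\|V-V'\|$. By Lemma 1, $F_h$ is therefore $4$-Lipschitz on the ball. Taking $V'=0$ shows that it is bounded there by $240$. Hence $\|\Phi_h(G)\|\le s_h(41+240\varepsilon)\le50$, and $\Phi_h$ has Lipschitz constant at most $4\varepsilon s_h<1$.

For some $R$ with $\|R\|\le240\cdot2^{-m}$, we have
$$G_1\overset{(i)}{=}u-1+\varepsilon S\big(G_1+F_1(G_1)\big)\overset{(ii)}{=}u-1+\varepsilon S\big(F_0(G_1)+R\big)=\Phi_0(G_1)+\varepsilon SR .$$
Step (i) applies the operator $I-\varepsilon S$ to $G_1=\Phi_1(G_1)$ and rearranges. Step (ii) applies Lemma 1 to $G_1+v$ and $G_1-v$ and averages, which cancels $v$.

Subtracting $G_0=\Phi_0(G_0)$ gives $(1-4\varepsilon)\|G_0-G_1\|\le240\,\varepsilon\,2^{-m}$. ∎

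### 3.4 Proof of Theorem 2

For (a) and (c), we construct two random models, with effects $0$ and $\delta$, such that the data seen by the test have distributions within total variation $1/5$. The average error probabilities then sum to at least $4/5$, so the test fails on some pair. Throughout, $\kappa>0$ is a sufficiently small absolute constant.

*Proof of (a).* Let $m=\lceil\log_2(2+k/\sqrt n)\rceil$.

If $k/(nm)<n^{-1/2}$, use the one-cell models $p_{0,+}$ and $p_{1,+}$ with $\varepsilon=\kappa/\sqrt n$. Their $\chi^2$ divergence is at most $\varepsilon^2/4$, which proves the claim in this case. Otherwise, set
$$\varepsilon=\kappa\min\{1,k/(nm)\}.$$
Then $\varepsilon\gtrsim\rho(n,k)$ and $n\varepsilon^24^{-m}\le\kappa^2$.

**Layout.** Represent a block by an interval whose length is its weight. For each child, choose an independent uniform cut point in this interval and insert the child's own layout there, lengthening the whole. Steps are ignored. A root with $J$ descendants yields at most $1+2J$ cells, all with the same effect.

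**The observed word.** Sample the layout by a Poisson process of rate one and read the labels from left to right. To describe the resulting word, use the algebra of real functions on finite words over $\Sigma$ with
$$(fg)(z)=\sum_{z=z'z''}f(z')g(z''),\qquad \|f\|=\sum_z40^{|z|}|f(z)|<\infty .$$
The unit is the point mass at the empty word. Regard $u$ and $v$ as functions on one-letter words. Then $\|u-1\|=41$ and $\|v\|=10$, so Lemma 2 applies with $S=I$.

If independent words with laws $f_i$ arrive at rates $r_i$ during a time $w$, their concatenation has law $\exp(w\sum_ir_i(f_i-1))$. Per unit of duration, a block's own observations contribute
$$s_h(p_{h,\sigma}-1)=s_h(u-1)+\sigma v$$
to this sum, and each child contributes its word. By induction, a block truncated after $g$ generations has word law
$$\exp\Big(w\big[\Phi_h^g(s_h(u-1))+\sigma v\big]\Big).$$
The iterates converge to $G_h$, and the family of blocks is almost surely finite. The untruncated law is therefore
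$$\exp\big(w(G_h+\sigma v)\big). \tag{2}$$

**Comparing the hypotheses.** Give the root the sign $+$. Let its duration $W$ be a sum of $M=12000n$ independent exponential variables of rate $120$, so that $EW=100n$. Put $V_h=G_h+v$, and note that $\|V_h\|\le60$. By (2), the observed word is distributed as a concatenation of $M$ independent words with law
$$H_h=120\,(120-V_h)^{-1}.$$
Each inverse has norm at most $1/60$. The resolvent identity and Lemma 2 give
$$\|H_1-H_0\|\le\|V_1-V_0\|/30\le9\varepsilon2^{-m}.$$

By the fixed-point equation and (2), $V_0$ is nonnegative on nonempty words and at least $1/8$ on each letter. Its value at the empty word is at least $-60$. All terms in the expansion
$$H_0=\frac23\sum_{i\ge0}\Big(\frac{V_0+60}{180}\Big)^i$$
are thus nonnegative. The term $i=|z|$ gives $H_0(z)\ge\frac23\,1440^{-|z|}\ge\frac23\,40^{-2|z|}$. Consequently,
$$\chi^2(H_1\Vert H_0)\le\tfrac32\|H_1-H_0\|^2\le122\,\varepsilon^24^{-m}.$$
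The observed words therefore have total variation distance at most
$$\tfrac12\big((1+122\,\varepsilon^24^{-m})^M-1\big)^{1/2}\le1/100 .$$

**Returning to $k$ cells and $n$ observations.** Rescale the layout to $[0,1]$ and let $X$ be uniform. More than $k$ cells require $2J\ge k$. By (1) and Markov's inequality, this has probability $O(\kappa)\le1/100$. On that event, substitute the one-cell model $p_{h,+}$.

The number of Poisson observations dominates a $\mathrm{Poisson}(W)$ variable, which has mean $100n$ and variance at most $101n$. It is thus below $n$ with probability at most $1/50$. Otherwise, $n$ of the observations chosen at random form an independent sample from the layout. Hence the sorted labels of an $n$-sample have distributions within total variation
$$\frac1{100}+2\Big(\frac1{100}+\frac1{50}\Big)<\frac15 .\qquad∎$$

*Proof of (b).* Let $\varphi$ be the probability that a test chooses $P_1$. By randomly permuting its input, we may assume that it is symmetric. Color each set $\{x_1<\dots<x_n\}$ of positive integers by the table
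$$\big(\lfloor20\,\varphi(x_1,\dots,x_n;z)\rfloor\big)_{z\in\Sigma^n}.$$
Ramsey's theorem (1930) states that any finite coloring of the $n$-subsets of an infinite set is constant on the $n$-subsets of some infinite subset. So there are integers $b_1<b_2<\cdots$ and a rank-based test $\varphi_0$ with $|\varphi-\varphi_0|\le1/20$ whenever the observed features are distinct members of this sequence.

For each model in (a), subdivide its cells into finitely many intervals of probability at most $1/(10n^2)$, and send the $i$-th interval to $b_i$. This preserves the effect and the number of cells. A tie occurs with probability at most $1/20$. Thus $E\varphi$ in the new model is within $1/10$ of $E\varphi_0$ in the old one. The average errors of $\varphi$ sum to at least $4/5-2/10>1/2$. ∎

*Proof of (c).* Let $m=\lceil\log_2 2n\rceil$. Replace $k$ by $\min\{k,nm\}$ and set $\varepsilon=\kappa k/(nm)$. Give the root the sign $+$ and duration $100n$.

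**Layout.** Let $b=20000(nk+k^2)$. The root occupies $[0,1)$. A child with step $j$ occupies one of the $b^j$ equal subintervals of its parent's interval, chosen uniformly and independently. Every block generates a Poisson number of observations with mean equal to its weight. Their positions are uniform in its interval, and their labels have law $p_{h,\sigma}$. For now, we allow these layers to overlap.

**Comparing the hypotheses.** Use the algebra of finite signed measures on finite multisets in $[0,1)\times\Sigma$. Its product is convolution under union, and its norm is the total variation norm. Regard $u$ and $v$ as measures on single points with uniform position.

Let $S$ shrink a whole multiset into a uniformly chosen one of the $b$ equal subintervals of $[0,1)$. Then $\|S\|\le1$, $S1=1$ and $Su=u$, so Lemma 2 applies. A child with step $j$ contributes $S^j$ applied to its own law. The induction that proved (2) now shows that (2) is the law of a block's observations, including their positions relative to its interval.

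With $V_h=G_h+v$,
$$e^{wV_0}-e^{wV_1}=\int_0^we^{sV_0}(V_0-V_1)e^{(w-s)V_1}\,ds .$$
The exponentials are probability measures and have norm one. The distance between the two data distributions is thus at most $100n\cdot270\,\varepsilon2^{-m}\le1/100$.

**Removing the overlaps.** As before, $1+2J\le k$ except with probability $1/100$. Given this event, some two siblings overlap with probability at most $k^2/b\le1/100$.

Delete each parent's own layer from its children's intervals. On the event $1+2J\le k$, this removes at most a fraction $k/b$ of the weight. By (1), it removes an observation with probability at most $200nk/b\le1/100$. If siblings are disjoint, exactly one layer remains at each position. After normalization, we obtain a model with at most $k$ cells and exactly constant effect.

**Bounding the range.** The *level* of a block is the sum of the steps from the root to it. Put $\lambda=1/(10\varepsilon)\ge4$, so that $\sum_j\varepsilon_{h,j}\lambda^j\le1/9$. Weighting each duration by $\lambda^{\text{level}}$, the expected total shrinks by a factor of at most $4/9$ per generation. Hence
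$$E\sum_{\text{descendants}}\lambda^{\text{level}}\le\frac{100n}{1-4/9}\cdot\frac{6000m}9=O(nm).$$
Except with probability $1/100$, all levels are therefore at most some integer $L=O(1+\log(2n)/\log\lambda)$. All cell boundaries are then multiples of $b^{-L}$, so we may replace $X$ by $1+\lfloor b^LX\rfloor$. Since $b=(2n)^{O(1)}$, the value $D=b^L$ satisfies both stated bounds.

If there are too many cells, overlapping siblings or too large a level, substitute a one-cell model with law $p_{h,+}$. Pass to $n$ observations as in (a). The total variation distance is at most
$$\frac1{100}+2\Big(\frac4{100}+\frac1{50}\Big)<\frac15 .\qquad∎$$

## 4 Learning the Subgroup from Data

We now attain the rate $\rho(n,k)$ for arbitrary effects. The method estimates neither the partition nor the propensity score.

Let $L_i$ be the Laguerre polynomials. They are orthonormal for $e^{-s}ds$ on $[0,\infty)$ and satisfy $L_i(0)=1$. For an integer $r\ge1$, define
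$$q(s)=\Big(\frac1r\sum_{i=0}^{r-1}L_i(s)\Big)^2=\sum_{j\ge0}q_j\frac{s^j}{j!},\qquad c_j=q_{j-1}-q_j\quad(1\le j\le2r-1).$$
Then
$$\sum_jc_j=1,\qquad\int_0^\infty e^{-s}q(s)\,ds=\frac1r,\qquad\sum_j|c_j|\le16^r. \tag{3}$$
For the last inequality, use $|L_i^{(l)}(0)|=\binom il\le2^r$ and Leibniz's rule to get $|q_j|\le2^j4^r$.

Assume $n\ge4$ and put $N=\lfloor n/4\rfloor$. Use $N$ observations as *queries* and a separate $\mathrm{Poisson}(N)$ number as *donors*. Sort them together by $X$, breaking ties at random. For a query $i$, let $Y_{t,j}(i)$ be the outcome of the $j$-th donor to its right with treatment $t$, or zero if there is none. Define
$$\hat\tau_i=\sum_{j=1}^{2r-1}c_j\big(Y_{1,j}(i)-Y_{0,j}(i)\big),\qquad\hat\Psi(Q)=\frac1N\sum_{i:\,X_i\in Q}\hat\tau_i .$$
Let $\hat P(Q)$ be the fraction of queries in $Q$. We return an interval $\hat Q$ that maximizes $\hat\Psi(Q)/\hat P(Q)$ subject to $\hat P(Q)\ge\alpha/2$.

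The donors exceed the available data with probability at most $1/(4N)$. This contributes $O(1/n)$ to any bounded loss, so we analyze the method with an unlimited supply.

**Proposition 1.** *Let $\Psi(Q)=E[\tau(X)\mathbf 1\{X\in Q\}]$ and*
$$\mathcal E=\sup_Q\big(|\hat\Psi(Q)-\Psi(Q)|+|\hat P(Q)-P(X\in Q)|\big).$$
*For every $P\in\mathcal P_k$,*
$$E\mathcal E\lesssim\frac{k}{nr}+\frac{32^r}{\sqrt n}.$$

*Proof.* Write $X$ as the quantile transform of a uniform variable $U$. Sorting by $U$ is equivalent to sorting by $X$ with random tie-breaking, so we may assume that $X$ is uniform on $[0,1]$. Extend the donor process to $(1,\infty)$ with $e=1/2$ and $Y=0$. This accounts for missing donors, and each $\mu_t$ now has at most $k$ jumps, each of size at most one.

Let $\hat\mu_t(x)=\sum_jc_jY_{t,j}(x)$ be the value imputed at position $x$. Donors with treatment $t$ form a Poisson process of intensity $Ne_t$, where $e_1=e$ and $e_0=1-e$. For $\theta>x$, put $s_\theta(x)=N\int_x^\theta e_t$. With $s=s_\theta(x)$,
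$$\sum_jc_jP(\text{the $j$-th donor after $x$ lies beyond }\theta)=e^{-s}\sum_jc_j\sum_{i<j}\frac{s^i}{i!}=e^{-s}q(s).$$
If $\mu_t$ jumps by $\Delta_\theta$ at $\theta$, it follows that, for almost every $x$,
$$E\hat\mu_t(x)-\mu_t(x)=\sum_{\theta>x}\Delta_\theta\,e^{-s_\theta(x)}q(s_\theta(x)).$$
Since $q\ge0$ and $|s_\theta'|\ge N\eta$, a change of variables and (3) give
$$\int_0^1|E\hat\mu_t-\mu_t|\le\frac{k}{N\eta r}.$$

Appendix I proves the fluctuation bound
$$E\sup_{0\le x\le1}\Big|\int_0^x(\hat\mu_t-E\hat\mu_t)\Big|\lesssim\frac{32^r}{\sqrt N}. \tag{4}$$

Finally, condition on the donors. The function $\hat\mu_1-\hat\mu_0$ is then fixed and bounded by $2\cdot16^r$. Symmetrization, followed by Doob's inequality along the sorted queries, gives
$$E\sup_Q\Big|\hat\Psi(Q)-\int_Q(\hat\mu_1-\hat\mu_0)\Big|\lesssim\frac{16^r}{\sqrt N}.$$
The same argument, applied to the constant function, handles $\hat P$. Adding these bounds proves the proposition. ∎

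*Proof of the upper bounds in Theorem 1.* Put $y=k/\sqrt n$ and $r=\max\{1,\lfloor\frac1{10}\log_2(2+y)\rfloor\}$. Then
$$32^r\le32+\sqrt{2+y}\lesssim1+\frac{y}{\log(2+y)},\qquad\text{so}\qquad E\mathcal E\lesssim\frac1{\sqrt n}+\frac{k}{n\log(2+y)}.$$
The estimator $\hat\Psi(\mathbb R)$, clipped to $[-1,1]$, thus has error $O(\rho(n,k))$.

If $\mathcal E\le\alpha/4$, every interval of probability at least $\alpha$ is feasible. Moreover, every feasible interval has positive probability and satisfies $|\hat\Psi(Q)/\hat P(Q)-A(Q)|\le2\mathcal E/\alpha$. The regret is then at most $4\mathcal E/\alpha$. If $\mathcal E>\alpha/4$, it is at most $2\le8\mathcal E/\alpha$. Hence $E\operatorname{Reg}(\hat Q)\lesssim\rho(n,k)$. ∎

### 4.1 The advantage of knowing the feature distribution

Parts (b) and (c) of Theorem 2 use irregular feature distributions. The standard close-pair argument shows that they cannot be strengthened to a uniform feature.

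**Proposition 2.** *If $P\in\mathcal P_k$, $X$ is uniform on $[0,1]$ and $\tau$ is constant, then for $\delta\in(0,1)$, $O(\sqrt k\,\delta^{-3/2}+\delta^{-2})$ observations suffice to estimate $\tau$ within $O(\delta)$ with probability $0.9$.*

The proof is in Appendix I. Together with Theorem 2(a), this shows that using only ranks has a nearly quadratic cost. For a uniform feature and a fixed small accuracy, a method that uses distances needs $O(\sqrt k)$ observations, while every rank-based method needs $\Omega(k/\log k)$. The latter class includes the effect estimates of CART and of causal trees when their thresholds are placed at observed values.

## 5 Conclusion and Discussion

We determined how far the supervised reduction of Yang et al. can be improved with one numeric feature. At a fixed small accuracy, the optimal sample size is $\Theta(k/\log k)$, compared with order $k$ for learning the outcomes. A promise of homogeneous effects changes the minimax rate by at most a constant factor. Adding irrelevant features extends the lower bound to every dimension.

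The results have three limitations. The matching upper bound is proved for one feature only. The lower bound uses a homogeneous subgroup with varying baseline risk, so it does not cover the stronger promise that a single large cell is optimal. Finally, the constants are not optimized, and we make no empirical claim about the estimator. The exact rate in higher fixed dimensions remains open.

## Appendix I: Additional Proofs

**Proof of Lemma 1.** Put $a=1/(1500m)$ and
$$w_j=a\Big(1+\frac{m^2}2\big(1-\cos(j\pi/m)\big)\Big),\qquad0\le j\le m .$$
These nodes increase and lie in $[a,m/750]$. Let $\ell_j=\prod_{i\ne j}w_i/(w_i-w_j)$. By Lagrange interpolation, $\sum_j\ell_jf(w_j)=f(0)$ for every polynomial $f$ of degree at most $m$.

The sign of $\ell_j$ is $(-1)^j$. If $T_m$ is the Chebyshev polynomial, then $T_m\big(1+2(a-w)/(am^2)\big)$ equals $(-1)^j$ at $w=w_j$. Therefore
$$\sum_j|\ell_j|=T_m(1+2/m^2)\le T_m(\cosh(2/m))=\cosh2<4 .$$

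Give $\nu$ the mass $\ell_je^{-60w_j}/w_j$ at $w_j$. The first two bounds of the lemma follow at once. For the third, write
$$\int(e^{wV}-1)\,d\nu(w)-V=V\int_0^1\Big(\sum_j\ell_je^{w_j(sV-60)}-1\Big)ds .$$
Expand the exponentials. By interpolation, all terms of degree at most $m$ cancel. Since $\|w_j(sV-60)\|\le0.16m$, the norm of the remainder is at most
$$240\sum_{i>m}\frac{(0.16m)^i}{i!}\le240\sum_{i>m}(0.16e)^i\le240\cdot2^{-m}.\qquad∎$$

**Proof of (4).** Let $I_i=((i-1)/N,i/N]$, and let $\mathcal F_i$ be generated by the donors in $(0,i/N]$. Put
$$\xi_i=\int_{I_i}(\hat\mu_t-E\hat\mu_t).$$
Then $|\xi_i|\le2\cdot16^r/N$. Because matching looks only to the right, $\xi_i$ is independent of $\mathcal F_{i-1}$. Thus, in $L^2$,
$$\xi_i=\sum_{l\ge0}D_{i,l},\qquad D_{i,l}=E[\xi_i\mid\mathcal F_{i+l}]-E[\xi_i\mid\mathcal F_{i+l-1}].$$

If $I_{i+1}\cup\dots\cup I_{i+l-1}$ contains $2r$ donors with treatment $t$, then $\xi_i$ is determined by $\mathcal F_{i+l-1}$ and $D_{i,l}=0$. The number $Z$ of such donors is Poisson with mean at least $\eta(l-1)$. Hence
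$$P(Z<2r)\le4^rE2^{-Z}\le4^re^{-\eta(l-1)/2},\qquad\text{and so}\qquad\|D_{i,l}\|_2\le\frac{4\cdot32^r}{N}\,e^{-\eta(l-1)/4}.$$

For fixed $l$, the $D_{i,l}$ are martingale differences in $i$. Doob's inequality gives
$$E\max_{j\le N}\Big|\sum_{i\le j}\xi_i\Big|\le2\sqrt N\sum_{l\ge0}\max_i\|D_{i,l}\|_2\lesssim\frac{32^r}{\sqrt N}.$$
An incomplete final interval adds at most $2\cdot16^r/N$. ∎

**Proof of Proposition 2.** Divide $[0,1]$ into $B=\lceil k/\delta\rceil$ equal bins. For $i\ne j$, let
$$C_{ij}=T_i(1-T_j)\,\mathbf 1\{X_i,X_j\text{ share a bin}\},$$
and estimate $\tau$ by $\sum C_{ij}(Y_i-Y_j)/\sum C_{ij}$.

Overlap gives $EC_{ij}\ge\eta/(2B)$. A bin inside a cell contributes zero to $E[C_{ij}(Y_i-Y_j-\tau)]$. Fewer than $k$ bins contain a cell boundary in their interior, so this expectation has absolute value at most $2k/B^2$.

Both $\sum C_{ij}$ and $\sum C_{ij}(Y_i-Y_j-\tau)$ have variance $O(n^2/B+n^3/B^2)$. The two terms come from pairs that share two indices and one index, respectively. If $n$ is a sufficiently large multiple of $\sqrt k\,\delta^{-3/2}+\delta^{-2}$, Chebyshev's inequality shows that, with probability $0.9$, the denominator is at least half its mean and the error is
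$$O\Big(\frac kB+\frac{\sqrt B}{n}+\frac1{\sqrt n}\Big)=O(\delta).\qquad∎$$
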